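\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Ei}{\mathcal{E}_{\mathrm{init}}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{samp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Sharp bounds for Markov chain gradient descent]{Sharp Error Bounds for Markov Chain Gradient Descent in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
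\keywords{Markov chain, Stochastic approximation, Reversibility, Concentration inequalities, Online regularized learning}
\subjclass[2020]{60J20, 62L20, 60E15, 68Q32}

\begin{document}

\begin{abstract}
We determine the worst-case error of Markov chain gradient descent in Hilbert spaces, jointly in time, mixing time, condition number and confidence level. Suppose that the losses are $\kappa$-strongly convex and $\eta$-smooth, their gradients at the optimum are bounded by $\sigma$, and the steps are $1/(\eta t^\theta)$ with $\frac12<\theta<1$. Once $t^{1-\theta}\ge(\eta/\kappa)\log t$, the worst $(1-\delta)$-quantile of the sample error is
\[
\min\Big\{\frac{\sigma}{\kappa},\ \frac{\sigma}{\sqrt{\kappa\eta}}\Big(\sqrt{\frac{\tmix\log(1/\delta)}{t^\theta}}+\frac{\tmix}{t^\theta}\Big)\Big\}
\]
up to a factor depending only on $\theta$. The term linear in $\tmix$ disappears if the chain is reversible and the losses are quadratic, and neither condition alone removes it. We also find the exact order for $\theta=1$ and $\kappa<\eta/2$, and apply the bounds to online regularized learning.
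\end{abstract}
\maketitle

\section{Motivation}
Error bounds for gradient descent along a Markov chain are usually read through a simple rule: dependence multiplies the noise variance by the mixing time. However, a step size chosen without knowledge of the chain can let the iterate travel far before the chain mixes, and then the rule is in doubt. This leads to three questions. (i) What is the exact order of the error, including its dependence on the condition number and the confidence level? (ii) For which chains and losses is the rule correct? (iii) What follows for online regularized learning in a reproducing kernel Hilbert space (RKHS)? We take them up in turn.

\section{Introduction}
Let $W$ be a Hilbert space, $(z_t)$ a Markov chain with stationary distribution $\rho$ and mixing time $\tmix$, and $(V_z)$ a family of $\kappa$-strongly convex, $\eta$-smooth losses on $W$. Put $\alpha=\kappa/\eta$, let $w^\star$ minimize the $\rho$-average of the losses, and suppose that $\|\nabla V_z(w^\star)\|\le\sigma$. We study
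\begin{equation}\label{update}
w_{t+1}=w_t-\gamma_t\nabla V_{z_t}(w_t),\qquad \gamma_t=\frac1{\eta t^\theta}.
\end{equation}
For quadratic losses and independent samples, Smale and Yao \cite{SY} split $\|w_t-w^\star\|$ into an initial error $\Ei(t)$ and a sample error $\Es(t)$. Roy and Saminger-Platz \cite{RS} carry this analysis over to Markov chains. Their main theorem states that, for quadratic losses and $\theta\in(\frac12,1)$, with probability at least $1-\delta$,
\begin{equation}\label{old}
\Es(t)\le C_\theta\,\frac{\sigma}{\eta}\,\alpha^{-\frac{\theta}{2(1-\theta)}}\sqrt{\frac{\tmix}{\delta\,t^\theta}} .
\end{equation}
For $\theta=1$ and $\alpha<\frac12$ they state a bound of order $\sqrt{\tmix/(\delta t^{\alpha})}$. Their later papers \cite{RS2,RS3} treat stationary $\phi$- and $\beta$-mixing chains.

The role of the mixing time has been studied widely in finite dimensions. Nagaraj et al.\ \cite{Nag} show that a factor $\tmix$ in the squared error is unavoidable for least squares, and Beznosikov et al.\ \cite{Bez} attain linear dependence on it with batched methods. Even \cite[Corollary 1]{Even} works under the assumptions above, without requiring quadratic losses. For a tuned constant step he obtains a mean-square noise term $\widetilde O(\eta\sigma^2\tmix/(\kappa^3t))$. For linear stochastic approximation, Mou et al.\ \cite{Mou} and Durmus et al.\ \cite{Dur} give refined bounds when the step is small compared with $1/\tmix$. More recently, Kar et al.\ \cite{Kar} prove a high-probability bound $\widetilde O(\tmix^2/t)$ on the objective gap for the wider class of Polyak--\L ojasiewicz objectives, with steps $a/(t+K_0)$. Sarkar, Chakrabartty and Aggarwal \cite{Sar} improve it to $\widetilde O(\tmix/t)$ and give a lower bound at constant confidence; the two match up to logarithms and problem-dependent constants. Agrawal, Maguluri and Zubeldia \cite{Agr} classify the possible tails of stochastic approximation driven by a finite chain. These results do not identify the joint dependence on $\tmix$, $\alpha$ and $\delta$.

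Work on incremental gradient descent, which cycles deterministically through $n$ losses, is also relevant. For a constant step $\gamma$, Mishchenko, Khaled and Richt\'arik \cite{MKR} bound its limiting error by a multiple of $\gamma n\sigma\sqrt{\eta/\kappa}$. Kim, Cha and Yun \cite{KCY} use rotated copies of a loss to show that it is slow on ill-conditioned problems. The second term in our bound is the Markov counterpart of this effect, with $\tmix$ in place of $n$.

We prove that the formula in the abstract is the exact order of the worst-case sample error. Relative to \eqref{old}, the factor $1/\delta$ becomes $\log(1/\delta)$, and the exponent of $1/\alpha$ drops from $\theta/(2-2\theta)$, which is unbounded as $\theta\to1$, to $\frac12$. The losses need not be quadratic. There is no factor $\log t$, and no condition links $t$ or the steps to $\tmix$ or $\delta$. The term $\tmix/t^\theta$ is necessary for quadratic losses in the plane. It is absent for quadratic losses and reversible chains. It returns, up to a factor $\log(e/\alpha)$, for reversible chains and general losses. As a consequence, \eqref{old} follows from our bounds when $\theta\ge\frac35$ or the chain is reversible, and it is false in general when $\theta<\frac35$.

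The proofs build on several known ideas. The general upper bound corrects an exponential Lyapunov function by the conditional mean of the future noise. This is the Poisson equation method of \cite{MP}, used with exponential functions in \cite{Agr}. As in \cite{MKR,Even}, convexity and smoothness pay for the interaction between the noise and the iterate. Our one-step estimate makes this payment inside the exponential with no restriction relating the step to $\tmix$. In the reversible case we pass a forward--backward martingale decomposition, in the manner of Lyons and Zheng \cite{LZ} (see also \cite{LPP}), through a product of random operators.

Section~\ref{sec:prelim} fixes notation and describes the chains used in the lower bounds. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:app} applies them in an RKHS. Two standard inequalities are proved in Appendix~\ref{app}.

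\section{Preliminaries on Markov chains}\label{sec:prelim}
Let $(z_t)_{t\ge1}$ be a time-homogeneous Markov chain on $(Z,\mathcal B(Z))$ with kernel $P$, stationary distribution $\rho$ and arbitrary initial distribution. Write $Pf(z)=\int f(z')P(z,dz')$ and $\F_k=\sigma(z_1,\dots,z_k)$. The chain is \emph{reversible} if the measure $\rho(dz)P(z,dz')$ is symmetric. Throughout, $W$ is a real separable Hilbert space.

\begin{definition}
Put $d(i)=\sup_{z\in Z}\sup_{S\in\mathcal B(Z)}|P^i(z,S)-\rho(S)|$. The mixing time is $\tmix=\min\{i\ge1:d(i)\le\frac14\}$.
\end{definition}

We let $\tau$ be any integer with $\tau\ge\tmix$ and put $\beta_i=2^{-\lfloor i/\tau\rfloor}$. If $f$ is bounded, takes values in $W$ or $\R$, and has $\rho$-mean zero, then $\|P^\tau f\|_\infty\le2d(\tau)\|f\|_\infty\le\frac12\|f\|_\infty$. Iterating this inequality, and summing over blocks of length $\tau$, gives
\begin{equation}\label{mix}
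\|P^if\|_\infty\le\beta_i\|f\|_\infty,\quad d(i)\le\beta_i,\quad
\sum_{i\ge0}\beta_i=2\tau,\quad \sum_{i\ge0}\Big(1+\frac i\tau\Big)\beta_i\le6\tau .
\end{equation}
The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate any further dependence.

\subsection{Examples}\label{sec:ex}
The \emph{sign chain} with integer parameters $(D,M)$ lives on $\{\pm D^{-1/2}\}^D$. At each step, each coordinate is independently redrawn uniformly with probability $1/M$. The kernel is symmetric, so the chain is reversible and $\rho$ is uniform. The state is uniform once all coordinates have been redrawn, so $\tmix\le\lceil M\log(4D)\rceil$. For $D=1$ we have $d(i)=\frac12(1-1/M)^i$, and hence $\tmix\le M$.

The \emph{countdown chain} with even parameter $M$ has states $(s,j)\in\{\pm1\}\times\{1,\dots,3M\}$. It moves from $(s,j)$ to $(s,j-1)$ if $j\ge2$. From $(s,1)$ it moves to $(-s,N)$, with $N$ uniform on $\{2M+1,\dots,3M\}$. We claim that $\tmix\le CM$.

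Two copies first visit $(1,1)$ within $6M$ steps. Write the difference of the two visiting times as $i_1+\dots+i_{12}$ with integers $|i_l|\le M/2$. Couple their next twelve draws, independently in $l$, so that $N_l-N'_l=i_l$ with probability at least $\frac12$, and use common draws afterwards. With probability at least $2^{-12}$ the copies agree from step $42M$ on. The claim follows because the maximal total variation distance between two rows of $P^i$ is submultiplicative in $i$. The stationary distribution is unique, so it is invariant under $s\mapsto-s$.

\section{Markov chain gradient descent in Hilbert spaces}\label{sec:main}
Let the losses $V_z:W\to\R$ be differentiable, with $(z,w)\mapsto\nabla V_z(w)$ measurable. We keep the two assumptions of \cite{RS}.

\begin{assumption}\label{A1}
There are $w^\star\in W$ and $\sigma>0$ such that $Y(z)=\nabla V_z(w^\star)$ satisfies $\int Y\,d\rho=0$ and $\|Y(z)\|\le\sigma$ for all $z$.
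\end{assumption}

\begin{assumption}\label{A2}
Every $V_z$ is $\kappa$-strongly convex and has an $\eta$-Lipschitz gradient. We write $\alpha=\kappa/\eta\in(0,1]$.
\end{assumption}

The losses are \emph{quadratic} if $\nabla V_z(w)=A(z)(w-w^\star)+Y(z)$ with self-adjoint operators $A(z)$. Let $(r_t)$ follow \eqref{update} with the same samples as $(w_t)$, but starting from $r_1=w^\star$. Define
\[
\Ei(t)=\|w_t-r_t\|,\qquad \Es(t)=\|r_t-w^\star\|,
\]
so that $\|w_t-w^\star\|\le\Ei(t)+\Es(t)$. For quadratic losses these are the quantities of \cite{SY,RS}. From now on $t\ge2$, $\delta\in(0,1)$ and
\[
L=\log(3/\delta).
\]

\begin{theorem}\label{thm:gen}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\theta\in(\frac12,1)$, and put $m_*=\max\{\tau L,\tau^{2/(1+\theta)}\}$. Then
\[
\Ei(t)\le e^{\frac{\alpha}{1-\theta}(1-t^{1-\theta})}\|w_1-w^\star\|,\qquad \Es(t)\le\frac\sigma\kappa,
\]
and with probability at least $1-\delta$,
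\[
\Es(t)\le\frac{31\,\sigma}{\sqrt{\kappa\eta}}\Big(\sqrt{\frac{\tau L}{t^\theta}}+\frac{\tau}{t^\theta}\Big)
+C_\theta\,\frac\sigma\eta\,m_*^{1-\theta}\,e^{-\frac{\alpha}{1-\theta}t^{1-\theta}} .
\]
\end{theorem}

\begin{theorem}\label{thm:rev}
If in addition the chain is reversible and the losses are quadratic, then with probability at least $1-\delta$,
\[
\Es(t)\le\frac{C\sigma}{\sqrt{\kappa\eta}}\sqrt{\frac{\tau L}{t^\theta}}
+C_\theta\,\frac\sigma\eta\,(\tau L)^{1-\theta}\,e^{-\frac{\alpha}{1-\theta}t^{1-\theta}} .
\]
\end{theorem}

To state sharpness, fix $\theta,t,\tau,\kappa,\eta,\sigma,\delta$. Let $Q$ be the infimum of all $x$ such that $\Pp(\Es(t)>x)\le\delta$ for every space $W$, every chain with $\tmix\le\tau$, and all losses satisfying the two assumptions. Define $Q_{\rm quad}$, $Q_{\rm rev}$ and $Q_{\rm rev,quad}$ by restricting to quadratic losses, to reversible chains, and to both. For $b\in[0,1]$ put
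\[
\mathcal R(b)=\min\Big\{\frac\sigma\kappa,\ \frac{\sigma}{\sqrt{\kappa\eta}}\Big(\sqrt{\frac{\tau L}{t^\theta}}+b\,\frac{\tau}{t^\theta}\Big)\Big\}.
\]

\begin{theorem}\label{thm:sharp}
Let $\theta\in(\frac12,1)$, $t\ge3$ and $\alpha t^{1-\theta}\ge\log t$. For all $\tau\ge1$ and $\delta\le\frac1{22}$,
\begin{align*}
c\,\mathcal R(1)&\le Q_{\rm quad}\le Q\le C_\theta\,\mathcal R(1),\\
c\,\mathcal R(0)&\le Q_{\rm rev,quad}\le C_\theta\,\mathcal R(0),\\
c\,\mathcal R\big(1/\log(e/\alpha)\big)&\le Q_{\rm rev}\le C_\theta\,\mathcal R(1).
\end{align*}
\end{theorem}

At the endpoint $\theta=1$ the four classes have the same order.

\begin{proposition}\label{prop:one}
Let $\theta=1$ and $\alpha\in(0,\frac12)$. Then $\Ei(t)\le t^{-\alpha}\|w_1-w^\star\|$, and for all $t\ge2$, $\tau\ge1$ and $\delta\le\frac1{22}$,
\[
c\,\frac\sigma\eta\min\Big\{1,\frac{\tau L}{t}\Big\}^{\alpha}\le Q_{\rm rev,quad}\le Q\le C_\alpha\,\frac\sigma\eta\min\Big\{1,\frac{\tau L}{t}\Big\}^{\alpha}.
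\]
\end{proposition}

These results answer questions (i) and (ii). The effect of reversibility is polynomial in the condition number: for fixed $\delta$ and $\tau/t^\theta$ of order $\alpha^{-1/2}$, the ratio $Q_{\rm quad}/Q_{\rm rev,quad}$ has order $\alpha^{-1/4}$. Proposition~\ref{prop:one} doubles the exponent of $t$ in \cite{RS} and lowers that of $\tmix$ from $\frac12$ to $\alpha$. For $\theta<1$ the comparison is as follows.

\begin{corollary}\label{cor}
Let $\theta\in(\frac12,1)$. There is a constant $C_\theta$ for which \eqref{old} holds for all chains and all quadratic losses satisfying Assumptions \ref{A1} and \ref{A2} if and only if $\theta\ge\frac35$. For reversible chains there is one for every $\theta$. In both positive cases $1/\delta$ can be replaced by $L$.
\end{corollary}

\begin{remark}
The proof in \cite{RS} replaces the random operators $\prod_k(I-\gamma_kA(z_k))$ by their scalar norm bounds inside inner products. This loses their correlation with the noise, which is the origin of the term $\tau/t^\theta$. Also, the initial error is stated there with $2\alpha$ in the exponent. The example $A(z)=\kappa I$ with $\alpha<1$ shows that $\alpha$ is the correct value.
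\end{remark}

We prepare the proofs with a reduction and four propositions. Replacing $V_z$ by $w\mapsto\eta\sigma^{-2}V_z(w^\star+\sigma w/\eta)$, we may assume that
\[
w^\star=0,\qquad \eta=\sigma=1,\qquad\kappa=\alpha,\qquad\gamma_k=k^{-\theta}.
\]
Errors are then measured in units of $\sigma/\eta$. Put $n=t-1$, $g=t^{-\theta}$, $h=\tau g$ and $Y_k=Y(z_k)$.

The function $U_z=V_z-\frac\alpha2\|\cdot\|^2$ is convex and $(1-\alpha)$-smooth. Its gradient is therefore co-coercive \cite[Theorem 18.15]{BC}:
\begin{equation}\label{coco}
\|\nabla U_z(w)-\nabla U_z(w')\|^2\le(1-\alpha)\ip{\nabla U_z(w)-\nabla U_z(w')}{w-w'} .
\end{equation}
Expanding the square shows that $w\mapsto(1-\alpha\gamma)w-\gamma\nabla U_z(w)$ is $(1-\alpha\gamma)$-Lipschitz for $\gamma\in(0,1]$. Thus $\Ei(t)\le\prod_{k\le n}(1-\alpha\gamma_k)\|w_1\|$. Since $\sum_{k\le n}\gamma_k\ge\int_1^tx^{-\theta}dx$, both claims about the initial error follow.

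For the sample error, define
\[
\pi_k=\prod_{j=k+1}^n(1-\alpha\gamma_j),\qquad a_k=\gamma_k\pi_k,\qquad x_k=\pi_kr_{k+1},
\]
and $u_k=a_k(\nabla U_{z_k}(r_k)-\nabla U_{z_k}(0))$. Then $x_0=0$ and $\|x_n\|=\Es(t)$. From \eqref{coco} and $1-\alpha\le1-\alpha\gamma_k$ we get $\|u_k\|^2\le\gamma_k\ip{u_k}{x_{k-1}}$. As $\gamma_k\le1$, it follows that
\begin{equation}\label{rec}
x_k=x_{k-1}-u_k-a_kY_k,\qquad \|x_{k-1}-u_k\|^2\le\|x_{k-1}\|^2-\frac{\|u_k\|^2}{\gamma_k}.
\end{equation}
Because $\alpha a_k=\pi_k-\pi_{k-1}$, we have for $m\le n$
\begin{equation}\label{det}
\|x_m\|\le\sum_{k\le m}a_k\le\frac{\pi_m}\alpha\le\frac1\alpha .
\end{equation}
This proves $\Es(t)\le\sigma/\kappa$. Given an integer $m\ge0$, write
\[
\Sigma_1=\sum_{k\le m}a_k,\qquad \Sigma_2=\sum_{k>m}a_k^2,\qquad \Sigma_3=\sum_{k>m}\gamma_ka_k^2,\qquad \Sigma_\infty=\max_{k>m}a_k .
\]
Here $k$ ranges over $\{1,\dots,n\}$, and empty sums and maxima are zero.

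\begin{proposition}\label{prop:gen}
Let $\gamma_k\in(0,1]$ be any steps such that $\gamma_k\le(1+i/\tau)\gamma_{k+i}$ for all $k>m$ and $i\ge0$. This holds for $\gamma_k=k^{-\theta}$ if $\theta\in[0,1]$ and $m\ge\tau$. With probability at least $1-\delta$,
\[
\|x_n\|\le\Sigma_1+12\sqrt{\tau L\Sigma_2}+11\,\tau\sqrt{\Sigma_3}+4\tau L\Sigma_\infty .
\]
\end{proposition}

\begin{proof}
By \eqref{det} we may assume $m<n$. Put
\[
J_k=\sum_{j=k+1}^na_j\E[Y_j\mid\F_k],\qquad H_k=a_kY_k+J_k,\qquad c_k=\sum_{j=k}^na_j\beta_{j-k}.
\]
For $k>m$, \eqref{mix} gives $\|H_k\|\le a_k+\|J_k\|\le c_k$. Moreover $\E[H_k\mid\F_{k-1}]=J_{k-1}$, so $\|J_{k-1}\|\le c_k$. Let
\[
c_*=\max_{k>m}c_k,\qquad v=\sum_{k>m}a_kc_k,\qquad\omega=\sum_{k>m}\gamma_kc_k^2,\qquad B=\sqrt{4v+2\omega}.
\]
For $0<\lambda\le1/(2c_*)$ define
\[
|x|_B=\sqrt{B^2+\|x\|^2},\qquad \Phi(x)=e^{\lambda|x|_B},\qquad\Psi(x,H)=\Phi(x)-\ip{\nabla\Phi(x)}{H}.
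\]
Then $\nabla\Phi(x)=\lambda\Phi(x)x/|x|_B$ and $\|\nabla^2\Phi\|\le(\lambda^2+\lambda/B)\Phi$. In particular,
\begin{equation}\label{equiv}
\tfrac12\Phi(x)\le\Psi(x,H)\le\tfrac32\Phi(x)\qquad\text{if }\|H\|\le c_* .
\end{equation}
Fix $k>m$ and write $x=x_{k-1}$, $y=x-u_k$ and $\zeta=a_kY_k$. We follow $\Psi$ through the two parts of the step.

\emph{The contraction.} Let $p=|x|_B$, $q=|y|_B$ and $\Delta=\Phi(x)-\Phi(y)$. By \eqref{rec}, $q\le p$ and
\[
\Delta\ge\lambda\Phi(y)(p-q)\ge\lambda\Phi(y)\frac{\|u_k\|^2}{2p\gamma_k}.
\]
The vectors $\tilde x=(x,B)$ and $\tilde y=(y,B)$ of $W\oplus\R$ have norms $p$ and $q$, so $\|u_k\|^2=(p-q)^2+pq\|\tilde x/p-\tilde y/q\|^2$. Hence $\|x/p-y/q\|\le\|u_k\|/\sqrt{pq}$. Now
\[
\nabla\Phi(x)-\nabla\Phi(y)=\lambda\Delta\,\frac xp+\lambda\Phi(y)\Big(\frac xp-\frac yq\Big).
\]
Using $\lambda c_k\le\frac12$ and then maximizing over $\|u_k\|$, we obtain
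\begin{equation}\label{step1}
\begin{aligned}
\Psi(y,H_k)-\Psi(x,H_k)&\le-\frac\Delta2+\lambda\Phi(y)\frac{c_k\|u_k\|}{\sqrt{pq}}\\
&\le\lambda\Phi(y)\Big(\frac{c_k\|u_k\|}{\sqrt{pq}}-\frac{\|u_k\|^2}{4p\gamma_k}\Big)
\le\frac{\lambda\gamma_kc_k^2}{q}\Phi(y)\le\frac{\lambda\gamma_kc_k^2}{B}\Phi(x).
\end{aligned}
\end{equation}

\emph{The noise.} The first-order terms cancel in
\[
\frac{d}{ds}\Psi(y-s\zeta,H_k-s\zeta)=\ip{\nabla^2\Phi(y-s\zeta)\zeta}{H_k-s\zeta}.
\]
For $s\in[0,1]$ we have $\|H_k-s\zeta\|\le c_k$ and $\Phi(y-s\zeta)\le e^{\lambda a_k}\Phi(y)\le2\Phi(x)$. Therefore
\begin{equation}\label{step2}
\Psi(x_k,J_k)-\Psi(y,H_k)\le2(\lambda^2+\lambda/B)\,a_kc_k\,\Phi(x).
\end{equation}

Let $S_k=\Psi(x_k,J_k)$. Since $\Psi$ is affine in its second argument, $\E[\Psi(x,H_k)\mid\F_{k-1}]=S_{k-1}$. By \eqref{equiv}--\eqref{step2},
\[
\E[S_k\mid\F_{k-1}]\le S_{k-1}\exp\Big(4\lambda^2a_kc_k+\frac\lambda B\big(4a_kc_k+2\gamma_kc_k^2\big)\Big).
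\]
Also $S_n\ge e^{\lambda\|x_n\|}$, because $J_n=0$, and $S_m\le\frac32e^{\lambda(\Sigma_1+B)}$. Hence
\[
\E e^{\lambda\|x_n\|}\le\tfrac32\exp\big(\lambda(\Sigma_1+2B)+4\lambda^2v\big).
\]
Take $\lambda=\min\{\sqrt{L/(4v)},1/(2c_*)\}$. By Markov's inequality and $L\ge1$, with probability at least $1-\delta$,
\[
\|x_n\|\le\Sigma_1+2B+4\lambda v+L/\lambda\le\Sigma_1+8\sqrt{vL}+3\sqrt\omega+2c_*L .
\]
Finally, \eqref{mix} and the Cauchy--Schwarz inequality give $c_*\le2\tau\Sigma_\infty$, $v\le2\tau\Sigma_2$ and $c_k^2\le2\tau\sum_{j\ge k}a_j^2\beta_{j-k}$. The last bound and the condition on the steps give $\omega\le12\tau^2\Sigma_3$.
\end{proof}

\begin{remark}
The proof uses the chain only through $\|\E[Y_{k+i}\mid\F_k]\|\le\sigma\beta_i$. Theorem~\ref{thm:gen} therefore holds for every sequence of samples with this property, Markov or not. For a constant step $\gamma\le1/\eta$ we may take $m=0$, and together with \eqref{det} the proposition gives, in the original units,
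\[
\Es(t)\le C\sigma\big(\sqrt{\gamma\tau L/\kappa}+\gamma\tau\sqrt{\eta/\kappa}\big).
\]
With $\gamma$ of order $\log t/(\kappa t)$, this removes the factor $\eta/\kappa$ from the term of order $1/t$ in the bound of \cite{Even}.
\end{remark}

In the reversible quadratic case the term $\Sigma_3$ can be avoided.

\begin{proposition}\label{prop:rev}
Let the chain be reversible, the losses quadratic, $\theta\in(\frac12,1)$ and $m=\tau\lceil2L\rceil$. With probability at least $1-\delta$,
\[
\|x_n\|\le\Sigma_1+C\big(\sqrt{\tau L\Sigma_2}+\tau L\Sigma_\infty\big).
\]
\end{proposition}

\begin{proof}
Again assume $m<n$. For $k>m$ we have $x_k=T_kx_{k-1}-a_kY_k$, where $T_k=(I-\gamma_kA(z_k))/(1-\alpha\gamma_k)$ has norm at most one. Thus $\|x_n\|\le\Sigma_1+\|S\|$ with
\[
S=\sum_{k=m+1}^na_kT_n\cdots T_{k+1}Y_k .
\]
The law of $(z_k)_{k>m}$ is within total variation distance $d(m)\le2^{-2L}\le\delta/3$ of the stationary law. It therefore suffices to bound $\|S\|$ for the stationary chain, with failure probability $2\delta/3$.

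\emph{Two martingales.} Put $F=\sum_{j\ge0}P^{2j}Y$ and $f=PF$. Then $F-Pf=Y$ and $\|F\|_\infty+\|f\|_\infty\le2\tau$. Hence $Y_k=\xi_k^++\xi_k^-$, where
\[
\xi_k^+=f(z_{k+1})-Pf(z_k),\qquad \xi_k^-=F(z_k)-PF(z_{k+1}),\qquad\|\xi_k^\pm\|\le4\tau .
\]
Split $S=S^++S^-$ accordingly, and let
\[
\Gamma=\big(P\|f\|^2-\|Pf\|^2\big)+\big(P\|F\|^2-\|PF\|^2\big),
\]
a sum of two nonnegative functions on $Z$.

The vector $S^+$ is the final value of the recursion $X_k=T_kX_{k-1}+a_k\xi_k^+$ with $X_m=0$. The first summand is $\F_k$-measurable and has norm at most $\|X_{k-1}\|$. Given $\F_k$, the second has mean zero and second moment at most $a_k^2\Gamma(z_k)$.

For $S^-$ we sum in the order $k=n,n-1,\dots,m+1$. The reversed stationary chain has kernel $P$, and $T_n\cdots T_{k+1}$ depends only on $z_{k+1},\dots,z_n$. Given $z_{k+1},\dots,z_{n+1}$, the $k$-th term therefore has mean zero and second moment at most $a_k^2\Gamma(z_{k+1})$. So Lemma~\ref{lem:pin} applies to both $S^+$ and $S^-$, with increments bounded by $4\tau\Sigma_\infty$.

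\emph{The conditional variances.} The function $K=\|F\|^2+\|f\|^2$ takes values in $[0,4\tau^2]$, and
\[
\Gamma=PK-K+\|F\|^2-\|F-Y\|^2\le PK-K+4\tau .
\]
Telescoping gives $\sum_{j=0}^{\tau-1}P^j\Gamma\le8\tau^2$.

Cut $\{m+1,\dots,n\}$ into consecutive blocks of length $\tau$, the last possibly shorter. Since $a_{k+1}/a_k=k^\theta/((k+1)^\theta-\alpha)$ and $(k+1)^\theta-k^\theta$ decreases, the sequence $(a_k)$ is first nonincreasing and then nondecreasing. The total variation of $(a_k^2)_{k>m}$ is thus at most $2\Sigma_\infty^2$. On a full block the maximum is at most the average plus the oscillation, so
\[
\sum_{\text{blocks}}\ \max_{k\in\text{block}}a_k^2\le\Sigma_2/\tau+3\Sigma_\infty^2 .
\]
Let $\mu=1/(16\tau^2\Sigma_\infty^2)$. Applying Lemma~\ref{lem:kh} and the Markov property block by block gives
\[
\E\exp\Big(\mu\sum_{k>m}a_k^2\Gamma(z_k)\Big)\le\exp\big(16\tau^2\mu(\Sigma_2/\tau+3\Sigma_\infty^2)\big).
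\]
Hence, outside an event of probability $e^{-x}$, the sum on the left is at most $v=16\tau\Sigma_2+16\tau^2\Sigma_\infty^2(3+x)$. By stationarity the same holds with $z_{k+1}$ in place of $z_k$. Lemma~\ref{lem:pin} now gives $\|S\|\le4\sqrt{vx}+8\tau\Sigma_\infty x$ with probability at least $1-6e^{-x}$. Take $x=\log(9/\delta)\le2L$.
\end{proof}

We turn to lower bounds. The first uses a two-state chain, as in \cite{Sar}, and the grouping argument of Montgomery-Smith \cite{MS} to capture the dependence on $\delta$.

\begin{proposition}\label{prop:scalar}
Take the stationary sign chain with parameters $(1,\tau)$ and $V_z(w)=\frac\alpha2w^2-zw$ on $\R$. Let $\delta\le\frac1{22}$, and let $\mathcal J\subseteq\{1,\dots,n\}$ be an interval of $\ell\ge1$ integers. With probability greater than $\delta$,
\[
\Es(t)\ge c\min\big\{1,\sqrt{\tau L/\ell}\big\}\sum_{k\in\mathcal J}a_k .
\]
\end{proposition}

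\begin{proof}
Here $x_n=\sum_ka_kz_k$. The redrawing times cut $\{1,\dots,n\}$ into runs. Given these times, $x_n=\sum_ib_is_i$, where the $s_i$ are independent uniform signs and $b_i$ is the sum of the $a_k$ over the $i$-th run. By Markov's inequality, with probability at least $\frac12$ at most $1+2\ell/\tau$ runs meet $\mathcal J$. Condition on such an outcome.

Let $q=\lfloor\log_{22}(1/\delta)\rfloor$, so that $q\ge\max\{1,cL\}$. Distribute the runs meeting $\mathcal J$ into $q$ groups, possibly empty, each of size at most $\nu=1+2\ell/(\tau q)$. The signed sum $X$ over a group is symmetric and satisfies $\E X^4\le3(\E X^2)^2$. By the Paley--Zygmund inequality, with probability at least $\frac3{32}$,
\[
X\ge\tfrac12(\E X^2)^{1/2}\ge\frac1{2\sqrt\nu}\sum_{i\in\text{group}}b_i .
\]
The sum over the remaining runs is nonnegative with probability at least $\frac12$. By independence and symmetry,
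\[
\Pp\Big(|x_n|\ge\frac1{2\sqrt\nu}\sum_{k\in\mathcal J}a_k\Big)\ge\frac12\Big(\frac3{32}\Big)^q>22^{-q}\ge\delta.\qedhere
\]
\end{proof}

Suppose now that $\theta\in(\frac12,1)$ and $\alpha t^{1-\theta}\ge1$. Put $\ell=\lceil1/(16\alpha g)\rceil$ and $\mathcal I=\{t-\ell,\dots,t-1\}$. Then $\ell\le\lceil t/16\rceil\le t/2$, so for $k\in\mathcal I$,
\begin{equation}\label{window}
g\le\gamma_k\le2g,\qquad \pi_k\ge\prod_{j=k+1}^n(1-2\alpha\gamma_j)\ge1-4\alpha g(\ell-1)\ge\tfrac34 .
\end{equation}
In the next two constructions the losses turn the iterate gradually, which costs little of its norm. They keep it pointing in a direction along which the noise pushes outward. The rotating Hessians in (a) are related to the deterministic example of \cite{KCY}.

\begin{proposition}\label{prop:turn}
There is an absolute constant $C_0\ge32$ with the following property. Let $\theta\in(\frac12,1)$ and $\alpha t^{1-\theta}\ge1$, and let $M$ be an even integer with $C_0\le Mg\le\alpha^{-1/2}$. Then $\Pp(\Es(t)\ge cMg/\sqrt\alpha)\ge\frac12$ for
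\begin{enumerate}
\item[(a)] some quadratic losses on $\R^2$ and a finite chain with $\tmix\le C_0M$;
\item[(b)] some losses on $\R^{\lceil1/\alpha\rceil}$ and a finite reversible chain with $\tmix\le C_0M\log(e/\alpha)$.
\end{enumerate}
In both cases Assumptions \ref{A1} and \ref{A2} hold.
\end{proposition}

\begin{proof}
Put $\phi=Mg\sqrt\alpha/8$. Then $4\sqrt\alpha\le\phi\le\frac18$. The bounds on the mixing times come from Section~\ref{sec:ex}.

(a) Take the countdown chain. For $z=(s,j)$ let
\[
\vartheta(z)=s\phi\min\{1,2j/M-1\},\qquad Y(z)=-s\mathbf 1_{\{j>M\}}(0,1).
\]
Let $A(z)$ have eigenvalue $\alpha$ along $(\cos\vartheta(z),\sin\vartheta(z))$ and eigenvalue $1$ in the perpendicular direction. Both assumptions hold, since $\int Y\,d\rho=0$ by symmetry. In every transition, including a change of sign, $\vartheta_k=\vartheta(z_k)$ moves by at most $2\phi/M=g\sqrt\alpha/4$.

Define $y_n=(\cos\vartheta_n,\sin\vartheta_n)$ and $y_{k-1}=(I-\gamma_kA(z_k))y_k$. The matrices are symmetric, so unrolling \eqref{update} gives
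\begin{equation}\label{dual}
\Es(t)\ge\ip{y_n}{r_t}=-\sum_{k=1}^n\gamma_k\ip{y_k}{Y_k}.
\end{equation}
We show by backward induction that $y_k$ is nonzero with polar angle $\vartheta_k+\epsilon_k$, where $|\epsilon_k|\le\sqrt\alpha$. If this holds for $k$, then $y_{k-1}$ has polar angle $\vartheta_k+\epsilon'$, where
\[
\tan|\epsilon'|=\frac{1-\gamma_k}{1-\alpha\gamma_k}\tan|\epsilon_k|\le\Big(1-\frac{\gamma_k}2\Big)\tan|\epsilon_k| .
\]
By the mean value theorem, $|\epsilon_k|-|\epsilon'|\ge\frac{\gamma_k}2\tan|\epsilon_k|\cos^2\epsilon_k\ge g|\epsilon_k|/4$. Thus $|\epsilon_{k-1}|\le(1-g/4)\sqrt\alpha+g\sqrt\alpha/4=\sqrt\alpha$, as required.

It follows that
\[
\|y_{k-1}\|\ge\frac{\ip{y_{k-1}}{y_k}}{\|y_k\|}\ge\big(1-\gamma_k(\alpha+\epsilon_k^2)\big)\|y_k\|\ge(1-2\alpha\gamma_k)\|y_k\| .
\]
By \eqref{window}, $\|y_k\|\ge\frac34$ on $\mathcal I$. Call $k$ active if $Y_k\ne0$. At such a time $\vartheta_k=s\phi$, so
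\[
-\ip{y_k}{Y_k}\ge\|y_k\|\sin(\phi/2)\ge\|y_k\|\phi/3 .
\]
In particular, all terms of \eqref{dual} are nonnegative. Any $2M$ consecutive times contain at least $M$ active ones, and $\ell\ge M/(16\sqrt\alpha)\ge2M$. So $\mathcal I$ contains at least $\ell/4$ active times. On every trajectory, therefore,
\[
\Es(t)\ge\frac{\ell g\phi}{16}\ge\frac{Mg}{2048\sqrt\alpha}.
\]

(b) Take the sign chain with parameters $(D,M)$, where $D=\lceil1/\alpha\rceil$. Its states are unit vectors. Let
\[
V_z(w)=\frac\alpha2\|w\|^2+\frac18\big(\phi\|w\|-\ip zw\big)_+^2-\ip zw .
\]
The middle term is convex. Its gradient is continuous and vanishes at $0$. Away from $0$ this gradient is locally Lipschitz, with derivative of norm at most $\frac14((1+\phi)^2+\phi(1+\phi))\le\frac12$ almost everywhere. Thus both assumptions hold, with $Y(z)=-z$.

Write $r_k=R_ke_k$ with $R_k=\|r_k\|$ and $\|e_k\|=1$. We use the conventions $e_1=z_1$, and $e_{k+1}=z_k$ if $r_{k+1}=0$. Put
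\[
\chi_k=\ip{e_k}{z_k},\qquad\chi'_k=\ip{e_{k+1}}{z_k},\qquad\epsilon_k=(\phi-\chi_k)_+ ,\qquad \chi_k^-=(-\chi_k)_+.
\]
The update reads
\begin{equation}\label{cone}
r_{k+1}=R_k\big(1-\alpha\gamma_k-\gamma_k\epsilon_k\phi/4\big)e_k+\gamma_k\big(1+\epsilon_kR_k/4\big)z_k .
\end{equation}
We claim that
\begin{equation}\label{angle}
\chi_k'\ge\chi_k,\qquad(\phi-\chi'_k)_+\le\Big(1-\frac{\gamma_k}{16}\Big)\epsilon_k+\frac{3\gamma_k}{16}\chi_k^- .
\end{equation}
If $r_k=0$ or $r_{k+1}=0$, then $\chi_k'=1$ and there is nothing to prove. Otherwise $r_{k+1}$ is a positive multiple of $e_k+uz_k$ for some $u\ge\gamma_k\epsilon_k/4$. The first inequality is trivial if $\chi_k=-1$. If $\chi_k>-1$, it follows because the cosine of the angle between $e_k+uz_k$ and $z_k$ has derivative
\[
(1-\chi_k^2)(1+2u\chi_k+u^2)^{-3/2}\ge0
\]
in $u$. If $-\frac12\le\chi_k\le\phi$, this derivative is at least $\frac14$ on $[0,\frac14]$. Then $\chi_k'\ge\chi_k+\gamma_k\epsilon_k/16$, which gives the second inequality. If $\chi_k>\phi$, its left side vanishes. If $\chi_k<-\frac12$, it follows from the first inequality and $\epsilon_k\le3\chi_k^-$.

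Given $\F_k$, the variable $\chi_{k+1}$ has mean $(1-1/M)\chi'_k$ and variance at most $2/(DM)\le2\alpha/M$. We use the inequality $\E X_+^2\le(\E X)_+^2+\operatorname{Var}X$ twice, conditionally on $\F_k$. With $X=-\chi_{k+1}$ it gives
\[
\E(\chi_{k+1}^-)^2\le(1-1/M)\,\E(\chi_k^-)^2+2\alpha/M,
\]
so $\E(\chi_k^-)^2\le2\alpha$ for all $k$. Next take $X=\phi-\chi_{k+1}$, whose conditional mean is at most $(\phi-\chi'_k)_++\phi/M$. For $k\le n$ we have $\phi/M\le\gamma_k\sqrt\alpha/8$ and $1/M\le\gamma_k/16$. Hence \eqref{angle} and the convexity of the square give
\begin{align*}
\E\epsilon_{k+1}^2&\le\Big(1-\frac{\gamma_k}{16}\Big)\E\epsilon_k^2+\frac{\gamma_k}{16}\Big(\E\big(3\chi_k^-+2\sqrt\alpha\big)^2+2\alpha\Big)\\
&\le\Big(1-\frac{\gamma_k}{16}\Big)\E\epsilon_k^2+\frac{\gamma_k}{16}\,46\alpha .
\end{align*}
As $\epsilon_1=0$, we get $\E\epsilon_k^2\le46\alpha$ for $k\le n$.

Let $\Lambda=\sum_{k\in\mathcal I}\gamma_k$, which lies between $1/(16\alpha)$ and $1/(4\alpha)$. With probability at least $\frac12$ we have $\sum_{\mathcal I}\gamma_k\epsilon_k^2\le92\alpha\Lambda$, and then $\sum_{\mathcal I}\gamma_k\epsilon_k\le10\sqrt\alpha\,\Lambda$ by Cauchy--Schwarz. Taking the inner product of \eqref{cone} with $e_k$ gives
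\[
R_{k+1}\ge(1-q_k)R_k+\gamma_k(\phi-\epsilon_k),\qquad q_k=\gamma_k(\alpha+\epsilon_k^2/4)\le\tfrac12 .
\]
On the event above $\sum_{\mathcal I}q_k\le6$, so $\prod_{\mathcal I}(1-q_k)\ge e^{-12}$. Iterating over $\mathcal I$ yields
\[
\Es(t)=R_t\ge\Lambda\big(e^{-12}\phi-10\sqrt\alpha\big)=\Lambda\sqrt\alpha\,\big(e^{-12}Mg/8-10\big).
\]
This is at least $cMg/\sqrt\alpha$ if $C_0\ge160e^{12}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:gen} and \ref{thm:rev}}
\begin{proof}
Only the probabilistic bounds remain. If $\alpha hL>1$, then $1/\alpha\le\sqrt{hL/\alpha}$ and both follow from \eqref{det}. We may therefore assume that $hL\le\sqrt{hL/\alpha}$.

Let $G(x)=\alpha x^{1-\theta}/(1-\theta)$. Comparison with an integral gives $\pi_k\le e^{G(k+1)-G(t)}$, so
\[
a_k\le e\,k^{-\theta}e^{G(k)-G(t)} .
\]
Define $N$ by $\alpha N^{1-\theta}=2$. Call an index $k\le n$ early if $k\le N$, and late otherwise. On $[N,\infty)$ both $x^{-\theta}e^{G(x)}$ and $x^{-2\theta}e^{G(x)}$ are nondecreasing. Therefore
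\begin{equation}\label{weights}
\begin{aligned}
&a_k\le C_\theta k^{-\theta}e^{-G(t)}&&\text{for early }k,\\
&a_k\le eg,\quad\gamma_ka_k\le eg^2&&\text{for late }k .
\end{aligned}
\end{equation}
Since $\sum_ka_k\le1/\alpha$, the late indices contribute at most $eg/\alpha$ to $\Sigma_2$, at most $eg^2/\alpha$ to $\Sigma_3$, and at most $eg$ to $\Sigma_\infty$. Square roots and maxima are subadditive, so we can treat early and late indices separately.

For Theorem~\ref{thm:gen}, apply Proposition~\ref{prop:gen} with $m=\max\{\tau,\lfloor\min\{m_*,N\}\rfloor\}$. A late index $k\le m$ satisfies $k\le\tau$, so the late part of $\Sigma_1$ is at most $eh$. The total late contribution is at most
\[
eh+12\sqrt{\frac{ehL}{\alpha}}+\frac{11\sqrt e\,h}{\sqrt\alpha}+4ehL\le\frac{31}{\sqrt\alpha}\big(\sqrt{hL}+h\big).
\]
We have $m\le m_*$, and an early index $k>m$ satisfies $k>m_*$. Since $2\theta>1$, the early contribution is at most
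\[
C_\theta e^{-G(t)}\Big(m_*^{1-\theta}+\sqrt{\tau L}\,m_*^{\frac12-\theta}+\tau m_*^{\frac{1-3\theta}2}+\tau Lm_*^{-\theta}\Big).
\]
Each term in the bracket is at most $m_*^{1-\theta}$, because $\tau L\le m_*$ and $\tau\le m_*^{(1+\theta)/2}$.

For Theorem~\ref{thm:rev}, apply Proposition~\ref{prop:rev}, in which $\tau L\le m\le3\tau L$. By \eqref{weights}, the late contribution is at most $C(hL+\sqrt{hL/\alpha})\le2C\sqrt{hL/\alpha}$. The early contribution is at most $C_\theta e^{-G(t)}(\tau L)^{1-\theta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
The hypothesis gives $e^{-G(t)}\le g$. Also $(\tau L)^{1-\theta}\le\sqrt{\tau L}$ and $m_*^{1-\theta}\le\sqrt{\tau L}+\tau$. The last terms in Theorems \ref{thm:gen} and \ref{thm:rev} are thus bounded by $C_\theta$ times the first ones. This proves the upper bounds.

Since $\alpha t^{1-\theta}\ge1$, we may use \eqref{window}. Proposition~\ref{prop:scalar} with $\mathcal J=\mathcal I$ gives
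\[
Q_{\rm rev,quad}\ge c\,g\min\{\ell,\sqrt{\ell\tau L}\}\ge c\min\{1/\alpha,\sqrt{hL/\alpha}\}=c\,\mathcal R(0).
\]
This lower bound also holds for the larger classes.

Take $b=1$ for $Q_{\rm quad}$ and $b=1/\log(e/\alpha)$ for $Q_{\rm rev}$. Let $h'=\min\{bh/C_0,\alpha^{-1/2}\}$. Then $\mathcal R(b)\le\mathcal R(0)+C_0h'/\sqrt\alpha$, so it suffices to prove the lower bound $ch'/\sqrt\alpha$. If $h'\le2C_0$, then $h'\le\sqrt{2C_0h}$ and hence $h'/\sqrt\alpha\le C\mathcal R(0)$, and we are done. Otherwise let $M$ be the largest even integer with $Mg\le h'$. Then $C_0\le h'/2\le Mg\le\alpha^{-1/2}$ and $C_0M/b\le\tau$. Parts (a) and (b) of Proposition~\ref{prop:turn} give the two claims.
\end{proof}

\subsection{Proof of Proposition \ref{prop:one}}
\begin{proof}
Let $m=\lceil\tau L\rceil$. If $m\ge n$, then $t\le3\tau L$ and \eqref{det} gives the upper bound. Otherwise $\pi_k\le((k+1)/t)^\alpha\le2(k/t)^\alpha$ yields
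\[
\Sigma_1\le\frac2\alpha\Big(\frac mt\Big)^\alpha,\quad
\Sigma_2\le\frac{4}{(1-2\alpha)m}\Big(\frac mt\Big)^{2\alpha},\quad
\Sigma_3\le\frac{\Sigma_2}m,\quad
\Sigma_\infty\le\frac2m\Big(\frac mt\Big)^\alpha ,
\]
and Proposition~\ref{prop:gen} gives the upper bound.

For the lower bound, $1-\alpha/j\ge(1-1/j)^\alpha$ implies $a_k\ge k^{\alpha-1}n^{-\alpha}$. With $\ell=\min\{m,n\}$ we get $\sum_{k\le\ell}a_k\ge(\ell/n)^\alpha$. Apply Proposition~\ref{prop:scalar} with $\mathcal J=\{1,\dots,\ell\}$, noting that $\ell\le2\tau L$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Put $p=\theta/(2-2\theta)>\frac12$ and $\tau=\tmix$. We have $e^{-G(t)}\le C_\theta(\alpha t^{1-\theta})^{-p}=C_\theta\alpha^{-p}\sqrt g$. In the reversible case Theorem~\ref{thm:rev} therefore gives $\Es(t)\le C_\theta\alpha^{-p}\sqrt{hL}$, and $L\le3/\delta$.

If $\theta\ge\frac35$, then $p\ge\frac34$ and $m_*^{1-\theta}\le\sqrt{\tau L}$. Also $\min\{1/\alpha,h/\sqrt\alpha\}\le\alpha^{-3/4}\sqrt h$. So Theorem~\ref{thm:gen} gives the same bound for every chain.

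If $\theta<\frac35$, fix $\delta=\frac1{22}$. For each $\alpha$, choose $t$ as in Theorem~\ref{thm:sharp} and $\tau=\lceil t^\theta\alpha^{-1/2}\rceil$. Then $Q_{\rm quad}\ge c/\alpha$, whereas \eqref{old} would give $Q_{\rm quad}\le C_\theta\alpha^{-p-1/4}$. Since $p<\frac34$, this is impossible as $\alpha\to0$.
\end{proof}

\section{Application to online regularized learning}\label{sec:app}
We now answer question (iii). Let $K$ be a Mercer kernel on a compact metric space $X$, with RKHS $\mathcal H_K$ and $C_K^2=\sup_xK(x,x)$. Let $z_t=(x_t,y_t)$ be a Markov chain on $X\times[-y_0,y_0]$ with stationary distribution $\rho$ and $\tmix\le\tau$. For $\lambda>0$, the losses $V_z(f)=\frac12(f(x)-y)^2+\frac\lambda2\|f\|_K^2$ turn \eqref{update} into
\[
f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big),\qquad\gamma_t=\frac1{(\lambda+C_K^2)t^\theta}.
\]
Let $f_\lambda$ minimize $\int V_z\,d\rho$, and put $\alpha=\lambda/(\lambda+C_K^2)$.

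\begin{theorem}\label{thm:rkhs}
Let $\theta\in(\frac12,1)$, $t\ge3$ and $\alpha t^{1-\theta}\ge\log t$. With probability at least $1-\delta$,
\[
\|f_t-f_\lambda\|_K\le e^{\frac\alpha{1-\theta}(1-t^{1-\theta})}\|f_1-f_\lambda\|_K
+C_\theta\frac{y_0\sqrt{\lambda+C_K^2}}{\lambda}\Big(\sqrt{\frac{\tau L}{t^\theta}}+\frac\tau{t^\theta}\Big).
\]
If the chain is reversible, the term $\tau/t^\theta$ can be omitted.
\end{theorem}

\begin{proof}
The losses are quadratic with $A(z)f=f(x)K_x+\lambda f$, so Assumption~\ref{A2} holds with $\kappa=\lambda$ and $\eta=\lambda+C_K^2$. Comparing the averaged loss at $f_\lambda$ and at $0$ gives $\|f_\lambda\|_K\le y_0/\sqrt\lambda$. Hence
\[
\|\nabla V_z(f_\lambda)\|_K\le\eta\|f_\lambda\|_K+y_0C_K\le2y_0\eta/\sqrt\lambda=:\sigma .
\]
The $\rho$-mean of $\nabla V_z(f_\lambda)$ vanishes by optimality, so Assumption~\ref{A1} holds. Now $\sigma/\sqrt{\kappa\eta}=2y_0\sqrt\eta/\lambda$, and Theorems \ref{thm:gen} and \ref{thm:sharp} apply.
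\end{proof}

\begin{remark}
As $\lambda\to0$, the corresponding bound in \cite{RS} grows like $\lambda^{-(2-\theta)/(2-2\theta)}$. That exponent exceeds $\frac32$ and diverges as $\theta\to1$, while in Theorem~\ref{thm:rkhs} it equals $1$ for every $\theta$. Our lower bounds are not kernel regression problems, and we do not claim optimality within this narrower class.
\end{remark}

\section{Conclusion}
Once the initial point has been forgotten, the worst-case sample error of Markov chain gradient descent has two parts. One is a sub-Gaussian fluctuation whose variance is multiplied by the mixing time. The other is linear in the mixing time, does not grow with the confidence level, and vanishes for quadratic losses along a reversible chain. Two points remain open: the factor $\log(e/\alpha)$ between our bounds for reversible chains with general losses, and the exact order at early times, when $\alpha t^{1-\theta}<\log t$. The lower bounds concern the iteration \eqref{update} at a given time, and make no claim about other algorithms.

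\appendix
\section{Some auxiliary inequalities}\label{app}
The first lemma is a form of the inequality of Pinelis \cite{Pin} that allows a contraction between increments. The second is the discrete version of a lemma of Khas'minskii \cite{Kh}.

\begin{lemma}\label{lem:pin}
Let $X_0=0$ and $X_k=X'_{k-1}+\xi_k$ be $W$-valued and adapted to $(\mathcal G_k)$. Suppose that $X'_{k-1}$ is $\mathcal G_{k-1}$-measurable, $\|X'_{k-1}\|\le\|X_{k-1}\|$, $\E[\xi_k\mid\mathcal G_{k-1}]=0$ and $\|\xi_k\|\le b$. Put $v_k=\sum_{j\le k}\E[\|\xi_j\|^2\mid\mathcal G_{j-1}]$. For all $v,x>0$,
\[
\Pp\big(\|X_n\|\ge2\sqrt{vx}+bx,\ v_n\le v\big)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\min\{\sqrt{x/v},1/b\}$ and $\Phi(y)=\cosh(\lambda\|y\|)$. This function is smooth, with $\|\nabla^2\Phi\|\le\lambda^2\Phi$, and $\Phi(y+s\xi_k)\le e^s\Phi(y)$ for $s\in[0,1]$. Since $\int_0^1(1-s)e^s\,ds<1$, Taylor's formula at $X'_{k-1}$ gives
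\[
\E[\Phi(X_k)\mid\mathcal G_{k-1}]\le\Phi(X_{k-1})\big(1+\lambda^2(v_k-v_{k-1})\big).
\]
Thus $\Phi(X_k)e^{-\lambda^2v_k}$ is a supermartingale starting at $1$. On the stated event $\|X_n\|\ge\lambda v+x/\lambda$, so its final value is at least $e^x/2$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:kh}
Let $\Gamma\ge0$ satisfy $\sum_{j=0}^{\tau-1}P^j\Gamma\le b$ on $Z$, and let $0\le\mu\le1/(2b)$. For every initial distribution,
\[
\E\exp\Big(\mu\sum_{j=1}^\tau\Gamma(z_j)\Big)\le e^{2\mu b}.
\]
\end{lemma}

\begin{proof}
The $p$-th power of the sum is at most $p!\sum_{j_1\le\dots\le j_p}\Gamma(z_{j_1})\cdots\Gamma(z_{j_p})$. Conditioning on $\F_{j_{p-1}}$, summing over $j_p$ and repeating, we bound its expectation by $p!\,b^p$. The exponential series is therefore at most $(1-\mu b)^{-1}\le e^{2\mu b}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Agr} S. Agrawal, S. T. Maguluri and M. Zubeldia, \emph{Concentration of general stochastic approximation under heavy-tailed Markovian noise}, arXiv:2605.20999 (2026).
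\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{Bez} A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines, \emph{First order methods with Markovian noise: from acceleration to variational inequalities}, arXiv:2305.15938 (2023).
\bibitem{Dur} A. Durmus, E. Moulines, A. Naumov and S. Samsonov, \emph{Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of linear stochastic approximation}, arXiv:2207.04475 (2022).
\bibitem{Even} M. Even, \emph{Stochastic gradient descent under Markovian sampling schemes}, ICML 2023, arXiv:2302.14428.
\bibitem{Kar} A. Kar, S. Chandak, R. Singh, E. Moulines, S. Bhatnagar and N. Bambos, \emph{High-probability bounds for SGD under the Polyak--\L ojasiewicz condition with Markovian noise}, arXiv:2603.14514 (2026).
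\bibitem{Kh} R. Z. Khas'minskii, \emph{On positive solutions of the equation $\mathfrak Au+Vu=0$}, Theory Probab. Appl. \textbf{4} (1959), 309--318.
\bibitem{KCY} Y. Kim, J. Cha and C. Yun, \emph{Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems}, ICML 2025, arXiv:2506.04126.
\bibitem{LPP} M. Longla, C. Peligrad and M. Peligrad, \emph{On functional CLT for reversible Markov chains with nonlinear growth of the variance}, arXiv:1112.2751 (2011).
\bibitem{LZ} T. J. Lyons and W. Zheng, \emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result}, Ast\'erisque \textbf{157--158} (1988), 249--271.
\bibitem{MP} M. M\'etivier and P. Priouret, \emph{Applications of a Kushner and Clark lemma to general classes of stochastic algorithms}, IEEE Trans. Inform. Theory \textbf{30} (1984), 140--151.
\bibitem{MKR} K. Mishchenko, A. Khaled and P. Richt\'arik, \emph{Random reshuffling: simple analysis with vast improvements}, NeurIPS 2020, arXiv:2006.05988.
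\bibitem{MS} S. J. Montgomery-Smith, \emph{The distribution of Rademacher sums}, Proc. Amer. Math. Soc. \textbf{109} (1990), 517--522.
\bibitem{Mou} W. Mou, A. Pananjady, M. J. Wainwright and P. L. Bartlett, \emph{Optimal and instance-dependent guarantees for Markovian linear stochastic approximation}, arXiv:2112.12770 (2021).
\bibitem{Nag} D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli, \emph{Least squares regression with Markovian data: fundamental limits and algorithms}, NeurIPS 2020, arXiv:2006.08916.
\bibitem{Pin} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.
\bibitem{RS} P. Roy and S. Saminger-Platz, \emph{Markov chain gradient descent in Hilbert spaces}, arXiv:2410.08361 (2024).
\bibitem{RS2} P. Roy and S. Saminger-Platz, \emph{Gradient descent algorithm in Hilbert spaces under stationary Markov chains with $\phi$- and $\beta$-mixing}, arXiv:2502.03551 (2025).
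\bibitem{RS3} P. Roy and S. Saminger-Platz, \emph{Online regularized learning algorithms in RKHS with $\beta$- and $\phi$-mixing sequences}, arXiv:2507.05929 (2025).
\bibitem{Sar} D. Sarkar, A. Chakrabartty and V. Aggarwal, \emph{High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence}, arXiv:2606.26316 (2026).
\bibitem{SY} S. Smale and Y. Yao, \emph{Online learning algorithms}, Found. Comput. Math. \textbf{6} (2006), 145--170.
\end{thebibliography}

\end{document}
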